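# Inlining versus Learning in Answer Set Programs with External Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs can be evaluated by learning nogoods from external sources during search, or by inlining the sources into an ordinary answer set program. We compare the two approaches for ground programs by the length of refutations in a nogood calculus that models conflict-driven solvers. The cost of finding nogoods is not counted. We first show that Redl's inlining and learning are exponentially incomparable, even for small families of binary support sets. We then give a new inlining that simulates learning with polynomial overhead. It applies whenever complete positive and negative families of support sets are described by CNF formulas with auxiliary variables. Its size is linear in the program and these descriptions, even if the families are exponentially large. Finally, we give two results showing that its head cycles are needed, already for nonrecursive monotone sources. For perfect matching on n + n vertices, every head-cycle-free translation that is symmetric in the vertices of one side has size or refutation length $2^{n^{\Omega(1)}}$. Without symmetry, and in any proof system, polynomial bounds for all monotone sources given by circuits would collapse the polynomial hierarchy.

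## 1 Introduction

HEX-programs let the rules of an answer set program consult outside computations through *external atoms*. The established evaluation method guesses the values of these atoms, checks the guesses, and learns nogoods from the checks (Eiter et al. 2012, 2014a, 2014b). Redl (2019) proposed to *inline* the sources instead. Given all cases in which an external atom is true, listed as *support sets*, his rewriting replaces the atom by ordinary disjunctive rules. He hypothesized that for compact families of support sets this outperforms learning or at least costs little, and his experiments agree.

This leaves open whether inlining can replace learning in general. A source may have exponentially many nogoods to offer, of which learning fetches only those it needs. An inlining is fixed before the search, so it must keep all of them within reach of the solver. For SAT there is a known obstacle: unit propagation on a polynomial-size encoding cannot match the propagator of the all-different constraint (Bessiere et al. 2009).

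In this paper we show that **one linear-size disjunctive program preserves all short refutations that learning can produce**, provided that the learnable nogoods have a CNF description. Each nogood of a source becomes a loop nogood of that program. We also show that **head cycles are what makes this possible**. Redl justified head cycles by the complexity of recursive nonmonotonic sources. Our lower bounds concern nonrecursive sources, for which small head-cycle-free translations exist.

The **main contributions** are

1. **exponential separations in both directions** between Redl's inlining and learning,
2. **a new inlining that simulates learning**, including the nogoods from minimality checks, and
3. **lower bounds for head-cycle-free translations**, unconditional for symmetric translations, and otherwise under the assumption that the polynomial hierarchy does not collapse.

Section 2 fixes the calculus, and the rest is organized as follows:

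- Section 3 gives the separations and isolates the weakness of the existing rewriting.
- Section 4 presents the new inlining.
- Section 5 contains the lower bounds.
- Section 6 reviews related work and the limits of the results.
- All proofs are in Appendix A.

## 2 Preliminaries

**HEX-Programs.** All programs are finite and ground. A rule $r$ has a head $H(r)$, which is a set of ordinary atoms, and a body $B(r)$, which is a set of ordinary or external atoms, each possibly preceded by $\mathit{not}$. We write $B^+(r)$ for the *ordinary* atoms that occur positively in the body, and $A(P)$ for the ordinary atoms of a program $P$. The size $\|P\|$ counts rules and atom occurrences.

An external atom $e$ has input atoms $I(e)\subseteq A(P)$, and its value under $Y\subseteq A(P)$ depends only on $Y\cap I(e)$. We write $e^{\mathbf T}$ for $e$, $e^{\mathbf F}$ for $\mathit{not}\ e$, and $\bar\sigma$ for the opposite of $\sigma\in\{\mathbf T,\mathbf F\}$. The reduct $fP^Y$ consists of the rules whose bodies are true under $Y$. The set $Y$ is an *answer set* if it is a minimal model of $fP^Y$.

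A program without external atoms is *ordinary*. It is *head-cycle-free* (HCF) if no two distinct atoms of one head depend positively on each other. An ordinary program $Q$ is a *translation* of $P$ if the restrictions of its answer sets to $A(P)$ are exactly the answer sets of $P$.

We write $\mathit{guess}(a)$ for the rules $a\leftarrow \mathit{not}\ a'$ and $a'\leftarrow \mathit{not}\ a$, where $a'$ is new. If $e$ computes a Boolean function $f$ on the subsets of $I$, we let

$$P_f=\bigcup_{a\in I}\mathit{guess}(a)\ \cup\ \{g\leftarrow e;\ \ \leftarrow \mathit{not}\ g\}.$$

The answer sets of $P_f$ correspond to the inputs on which $f$ is true.

**Support Sets.** A consistent set $S$ of literals over $I(e)$ is a *$\sigma$-support set* if every $Y$ that satisfies $S$ satisfies $e^\sigma$. It is called *positive* for $\sigma=\mathbf T$ and *negative* for $\sigma=\mathbf F$. We write $S^+$ for the unnegated atoms in $S$. A family $\mathcal S_\sigma(e)$ of $\sigma$-support sets is *complete* if every $Y\models e^\sigma$ satisfies one of its members.

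**Support Set Inlining.** Let $e$ occur only positively and let $\mathcal S_{\mathbf T}(e)$ be complete. Redl (2019) replaces $e$ by a new atom $x_e$ and adds

$$\begin{aligned}
&x_e\leftarrow S^+\cup\{\bar a\mid \neg a\in S\} && (S\in\mathcal S_{\mathbf T}(e))\\
&\bar a\leftarrow \mathit{not}\ a;\quad \bar a\leftarrow x_e;\quad a\vee\bar a\leftarrow \mathit{not}\ \bar x_e && (a\in I(e))\\
&\bar x_e\leftarrow \mathit{not}\ x_e.
\end{aligned}$$

We write $P_{[E]}$ for the result of doing this for all external atoms, with separate new atoms for each.

**Nogoods.** Our calculus follows the nogoods used in conflict-driven disjunctive solving (Drescher et al. 2008; Gebser et al. 2013) and in its extension to HEX (Eiter et al. 2012, 2014a). Its variables are the ordinary atoms, the external atoms, and a variable $\beta_r$ for the body of each rule $r$. A *nogood* is a set of literals. An assignment *violates* it by satisfying all of them.

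A rule $r$ *enters* a set $U\subseteq A(P)$ if $H(r)\cap U\neq\emptyset$ and $B^+(r)\cap U=\emptyset$. We let $\neg U=\{\neg a\mid a\in U\}$ and read $\mathit{not}$ as $\neg$ inside nogoods.

**Definition 1 (Axioms).** Fix complete families $\mathcal S_{\mathbf T}(e)$ and $\mathcal S_{\mathbf F}(e)$ for every external atom $e$ of $P$. The *axioms* of $P$ are the following nogoods.

- **(N1)** For each rule $r$: the nogoods $\{\beta_r\}\cup\neg H(r)$ and $\{\neg\beta_r\}\cup B(r)$, and $\{\beta_r,\neg\ell\}$ for each $\ell\in B(r)$.
- **(N2)** $S\cup\{\neg e\}$ for $S\in\mathcal S_{\mathbf T}(e)$, and $S\cup\{e\}$ for $S\in\mathcal S_{\mathbf F}(e)$.
- **(N3)** For $u\in U\subseteq A(P)$: the union of $\{u\}$ with one *reason* for each rule $r$ that enters $U$. A reason is one of
  - (a) $\{\neg\beta_r\}$;
  - (b) $\{h\}$, where $h\in H(r)\setminus U$;
  - (c) $S\setminus\neg U$, where $e^\sigma\in B(r)$, $S\in\mathcal S_{\bar\sigma}(e)$ and $S^+\cap U=\emptyset$.

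The families specify what can be learned from the sources. Axioms (N2) come from checking guesses, and axioms (N3) from finding unfounded sets. For an ordinary program, (N2) and (c) disappear, and (N3) gives the usual *loop nogoods*.

**Proposition 1.** *An assignment violates no axiom of $P$ iff its true ordinary atoms form an answer set $Y$ and all other variables have their values under $Y$.*

A *derivation* from $P$ is a sequence of nogoods, each of which is an axiom, a superset of an earlier nogood, or the resolvent $N\cup N'$ of earlier nogoods $N\cup\{v\}$ and $N'\cup\{\neg v\}$. Its *length* is the number of nogoods. A *refutation* derives $\emptyset$.

A derivation may also have further nogoods as *premises*, for instance to exclude answer sets already found. A *refutation under* a set $N$ of literals has the premises $\{\neg\ell\}$ for $\ell\in N$. It shows that no answer set satisfies $N$.

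Thus learning corresponds to derivations from $P$, and inlining to derivations from a translation of $P$.

## 3 Comparing Support Set Inlining with Learning

Inlining can help because it gives a name to each support set.

**Example 1.** Let $f=\bigvee_{i=1}^m(a_i\wedge b_i)$, with positive support sets $\{a_i,b_i\}$, and let
$$P^1_m=P_f\cup\{\leftarrow a_i,b_i\mid 1\le i\le m\}.$$
After inlining, the solver can refute the $m$ support sets one at a time. A learned nogood stating that $f$ is false must instead pick one atom from every pair.

Inlining can also harm, because it puts input atoms into rule heads.

**Example 2.** Let $e_i$ be true iff $a$ and $c_i$ have the same value. Its positive support sets are $\{a,c_i\}$ and $\{\neg a,\neg c_i\}$. Let $P^2_m$ consist of
$$\mathit{guess}(c_i),\quad a\leftarrow b,e_i\quad(1\le i\le m),\qquad b\leftarrow a,\qquad \leftarrow \mathit{not}\ a.$$
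No rule enters $\{a,b\}$, so $\{a\}$ is an axiom and the inconsistency is immediate. After inlining, the $m$ rules $a\vee\bar a_i\leftarrow \mathit{not}\ \bar x_{e_i}$ enter every set that contains $a$. Each reason for such a rule commits to a value of $e_i$.

**Theorem 1.**

1. *$(P^1_m)_{[E]}$ has a refutation of length $O(m)$. Every refutation of $P^1_m$ has length at least $2^m$, even if all support sets may be learned.*
2. *$P^2_m$ has a refutation of constant length. Every refutation of $(P^2_m)_{[E]}$ uses at least $2^m-1$ loop nogoods.*

Both lower bounds count axioms, so they survive if resolution is replaced by stronger propositional reasoning. By the second part, compactness of the families does not bound the cost of support set inlining, even if each source has only two input atoms.

## 4 Inlining without Loss

### 4.1 Describing Families of Support Sets

We do not list support sets. We only require a way to check them.

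**Definition 2 (Description).** Let $\Phi$ be a CNF whose variables include $\mathit{pos}_a$ and $\mathit{neg}_a$ for all $a\in I(e)$. It *describes* the family of all sets
$$S_\theta=\{a\mid\theta(\mathit{pos}_a)=1\}\cup\{\neg a\mid\theta(\mathit{neg}_a)=1\},\qquad \theta\models\Phi.$$
Its size counts variables, clauses and literal occurrences.

The other variables of $\Phi$ can hold a certificate and the values of circuit gates. Hence the usual forms of learning have small descriptions:

- If a circuit computes the source, the total input assignments with value $\sigma$ have a description linear in the circuit.
- If a circuit produces explanations from partial assignments, its possible outputs have a description linear in that circuit.
- If a complete positive family is listed, the consistent supersets of its members have a linear description. So do the consistent sets that contradict all its members, and these form a complete negative family.

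The last case is the setting of Redl's rewriting.

### 4.2 The Rewriting

**Definition 3.** Let $\Phi_\sigma(e)$ describe $\mathcal S_\sigma(e)$ for every external atom $e$ of $P$ and both $\sigma$. The ordinary program $P^*$ contains

$$\mathit{ok}_a\leftarrow a;\quad \mathit{ok}_a\leftarrow \mathit{not}\ a\quad(a\in A(P));\qquad \mathit{all}\leftarrow\{\mathit{ok}_a\mid a\in A(P)\}.\tag{1}$$

For each pair $(e,\sigma)$ it has separate new atoms $t_\sigma$, $x_\sigma$, $\mathit{sat}_\sigma$, and $v^0,v^1$ for every variable $v$ of $\Phi_\sigma(e)$. For all such variables $v$, all clauses $D$ of $\Phi_\sigma(e)$ and all $a\in I(e)$, it contains

$$t_\sigma\leftarrow \mathit{not}\ t_{\bar\sigma};\qquad x_\sigma\leftarrow t_\sigma,\mathit{sat}_{\bar\sigma}\tag{2}$$

$$v^0\vee v^1\leftarrow;\qquad v^0\leftarrow \mathit{sat}_\sigma;\qquad v^1\leftarrow \mathit{sat}_\sigma\tag{3}$$

$$\mathit{sat}_\sigma\leftarrow\{v^0\mid v\in D\}\cup\{v^1\mid\neg v\in D\}\tag{4}$$

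$$\mathit{sat}_\sigma\leftarrow \mathit{neg}_a^1,a;\qquad \mathit{sat}_\sigma\vee a\leftarrow \mathit{pos}_a^1\tag{5}$$

$$\mathit{sat}_\sigma\leftarrow \mathit{all},t_\sigma;\qquad \leftarrow \mathit{not}\ \mathit{sat}_\sigma.\tag{6}$$

Finally, it contains the rules of $P$ with every body literal $e^\sigma$ replaced by the atom $x_\sigma$ of $(e,\sigma)$.

The atom $t_\sigma$ guesses that $e$ has value $\sigma$. Rules (3)–(5) form a saturation test (Eiter and Gottlob 1995). They choose a member of the described family, and derive $\mathit{sat}_\sigma$ if the choice is invalid or does not match the input. A matching support set therefore appears as an unfounded set.

Rules (1) and (6) remove the problem of Example 2. Every rule that adds an input atom to a head also has $\mathit{sat}_\sigma$ there. Since $\mathit{sat}_\sigma$ is true in every answer set, it is a reason that commits to nothing. To keep it true, we must derive it directly when $\sigma$ is the guessed value. Rule (6) does so only through $\mathit{all}$, which becomes unfounded as soon as any true atom of $P$ does. The test thus remains available in minimality checks, whatever value was guessed.

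We identify the variable $e$ with its atom $t_{\mathbf T}$, and the body variable of a rule of $P$ with that of its rewritten version.

**Theorem 2.** *Let $P$ be a HEX-program with descriptions of complete positive and negative families for all external atoms. Let $M$ be the total size of $P$ and the descriptions. Then $P^*$ is computable in polynomial time, has size $O(M)$, and has the following properties.*

1. *Restriction to $A(P)$ is a bijection from the answer sets of $P^*$ to those of $P$.*
2. *If a nogood has a derivation of length $L$ from $P$ and some premises, then it has one of length $O(ML)$ from $P^*$ and the same premises. After a fixed initial part, the new derivation uses one loop nogood for each axiom (N2) or (N3) of the old one.*

**Example 3.** In $(P^2_m)^*$, the set $\{a,b,\mathit{ok}_a,\mathit{all}\}$ is entered only by $\mathit{ok}_a\leftarrow \mathit{not}\ a$ and by disjunctive rules from (5). Its loop nogood reduces to $\{a\}$, which gives a refutation of length $O(m)$.

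## 5 The Need for Head Cycles

We now consider the programs $P_f$ for monotone $f$, and allow all support sets to be learned. These can be recognized by one evaluation of $f$, so both families have descriptions linear in a circuit for $f$. For $G\subseteq I$ with $f(G)=0$, let
$$N_G=\{\neg a\mid a\in I\setminus G\}.$$
This is a negative support set, so $P_f$ has a refutation under $N_G$ of length $O(|I|)$. By Theorem 2, $P_f^*$ has one of length polynomial in the circuit.

The external atom of $P_f$ is not recursive. Evaluating the circuit by stratified rules gives a small HCF translation. The question is whether some HCF translation also has short refutations.

### 5.1 Symmetric Translations

Let $I=\{c_{ij}\mid i,j\in[n]\}$ be the possible edges between $n$ rows and $n$ columns. Let $\mathit{pm}_n$ be true on the graphs that contain a perfect matching. This source tests whether an all-different constraint can be satisfied.

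**Definition 4.** A translation $Q$ of $P_{\mathit{pm}_n}$ is *symmetric* if the symmetric group on $[n]$ acts on $A(Q)$ so that $\tau c_{ij}=c_{i\tau(j)}$ and every $\tau$ maps rules of $Q$ to rules of $Q$.

This covers the full grounding of any non-ground program that neither names individual columns nor uses built-in order or arithmetic on them. Such a program may still guess an order and run an arbitrary polynomial-time algorithm along it.

**Theorem 3.** *There is an $\varepsilon>0$ such that for all sufficiently large odd $n$ some graph $G$ without a perfect matching has the following property. If $Q$ is a symmetric HCF translation of $P_{\mathit{pm}_n}$ with a refutation under $N_G$ of length $L$, then $\|Q\|+L\ge 2^{n^\varepsilon}$.*

The proof fixes one answer set of $Q$ and moves it along a hypothetical perfect matching of $G$. By symmetry, each atom of the result depends on few edges of that matching. A short refutation would then give a short constant-depth proof of the pigeonhole principle.

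Symmetry alone is not the obstacle. Positive support sets are certified by a perfect matching. Negative ones are certified, by Hall's theorem, by a set of rows and a non-surjective injection from its possible neighbors into it. Both certificates have symmetric CNFs of polynomial size, and with these $P^*_{\mathit{pm}_n}$ is symmetric.

### 5.2 Arbitrary Translations

Under a standard assumption we can drop both symmetry and the choice of calculus. A *proof system for HCF programs* is a polynomial-time test that accepts a triple $(Q,N,\pi)$ only if no answer set of the HCF program $Q$ satisfies all literals of $N$. We then call $\pi$ a proof for $(Q,N)$. Our calculus is an example, if loop nogoods are annotated with their sets $U$.

**Theorem 4.** *Suppose there are a proof system for HCF programs and a polynomial $p$ with the following property. Whenever a Boolean circuit $C$, possibly with negations, computes a monotone function $f$, the program $P_f$ has an HCF translation $Q$ of size at most $p(|C|)$ such that $(Q,N_G)$ has a proof of length at most $p(|C|)$ for every $G$ with $f(G)=0$. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.*

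The translation need not be computable from $C$. The proof turns an unsatisfiable formula into a monotone source, in such a way that a translation with short proofs can be tested by sampling and certifies unsatisfiability.

## 6 Discussion and Conclusion

**Related Work.** Our starting point is the rewriting of Redl (2019), which is close to that of Alviano et al. (2015) for recursive aggregates. Both use saturation and are proved to preserve answer sets. Neither comes with a bound on refutation length. Theorem 2 uses saturation to quantify over support sets, and provides such a bound.

That auxiliary atoms can shorten refutations, as in the first part of Theorem 1, is a familiar effect. See Järvisalo and Oikarinen (2008) for ASP and Abío and Stuckey (2012) for constraint decompositions. Robere et al. (2018) model lazy SMT solving as resolution with theory lemmas, much like our axioms (N2).

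The closest lower bound is due to Bessiere et al. (2009), who relate unit propagation on CNF encodings to monotone circuits. Recent bounds for matching (Cavalar et al. 2025; Rao 2026) make their result for all-different exponential. It limits propagation, but leaves open whether a solver can recover the missing inferences by learning. Theorems 3 and 4 address this question, and they also allow loop nogoods.

The use of small supports in Theorem 3 follows the treatment of symmetric linear programs by Yannakakis (1991). The source in Theorem 4 combines an encoding of clauses in the style of Raz and McKenzie (1999) with the common-offset labels of Kolesnikov and Schneider (2008).

**Conclusion and Outlook.** Measured by refutation length, a disjunctive solver needs no run-time access to a source whose learnable support sets have small descriptions. The existing rewriting does not achieve this. Neither does any symmetric HCF translation for matching, nor any general HCF method unless the polynomial hierarchy collapses.

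Two limits remain. First, Theorem 2 shows that short derivations exist, but not that a given heuristic finds them. It moves the search for support sets into the solver's unfounded set check, whose practical cost requires experiments. Second, we have no unconditional lower bound for HCF translations that break symmetry. Whether Theorem 3 holds for all of them is left open.

## Appendix A Proofs

### Proof of Proposition 1

Let $Y$ be the set of true ordinary atoms. By completeness of the families, no axiom (N2) is violated iff all external atoms have their values under $Y$. Given this, no axiom (N1) is violated iff the body variables are correct and $Y\models P$. It remains to show that, in this situation, an axiom (N3) is violated iff $fP^Y$ has a model $X\subsetneq Y$.

($\Rightarrow$) Let the violated axiom belong to $u\in U$, and put $X=Y\setminus U$. Then $X\subsetneq Y$ because $u\in Y$. Consider $r\in fP^Y$. If $H(r)\cap U=\emptyset$, a true head atom remains in $X$. If $B^+(r)\cap U\ne\emptyset$, the body is false under $X$. Otherwise $r$ enters $U$, and its reason is true and hence of type (b) or (c). Type (b) gives a head atom in $X$. For type (c), $X$ satisfies $S$, so the body is false under $X$.

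($\Leftarrow$) Put $U=Y\setminus X$ and pick $u\in U$. Let $r$ enter $U$ and have no true reason of type (a) or (b). Then $r\in fP^Y$ and $H(r)\cap X=\emptyset$, so its body is false under $X$. Its ordinary body literals are still true, so some $e^\sigma\in B(r)$ is false under $X$. By completeness, $X$ satisfies some $S\in\mathcal S_{\bar\sigma}(e)$. Then $S^+\cap U=\emptyset$ and $Y$ satisfies $S\setminus\neg U$, which is a true reason of type (c). ∎

### Proof of Theorem 1

Since resolution is sound, every assignment violates some axiom used in a refutation.

**Part 1.** In the inlined program, the constraint on $g$ and the loop nogood for $\{g\}$ yield $\{\neg x_e\}$. The loop nogood for $\{x_e\}$ is $\{x_e,\neg\beta_1,\dots,\neg\beta_m\}$, where $\beta_i$ belongs to $x_e\leftarrow a_i,b_i$. Each $\{\beta_i\}$ follows in a constant number of steps from $\leftarrow a_i,b_i$. This gives a refutation of length $O(m)$.

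For the lower bound, let $J\subseteq[m]$. Define an assignment $V_J$ that makes $g$ and $e$ true, $a_i$ true iff $i\in J$, and $b_i$ true iff $i\notin J$. Primed atoms get the opposite values, and body variables are evaluated accordingly. No axiom (N1) is violated.

Every negative support set $S$ contains $\neg a_i$ or $\neg b_i$ for each $i$, so at most one $V_J$ satisfies it. Hence each axiom (N2) is violated by at most one $V_J$.

Now let $V_J$ violate an axiom (N3) for $u\in U$. For an atom $d\in U$ other than $g$, the guessing rule with head $d$ enters $U$. Its only reason is true in $V_J$ exactly if $d$ is false. So all these atoms are false, and $u=g$. The body of $g\leftarrow e$ is true, so its reason is $S\setminus\neg U$ for a negative support set $S$. As the input atoms in $U$ are false, $V_J$ satisfies all of $S$. Again the axiom determines $J$, and $2^m$ axioms are needed.

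**Part 2.** The axiom $\{a\}$ and the constraint refute $P^2_m$ in constant length.

For the inlined program, write $x_i$ for $x_{e_i}$. For nonempty $J\subseteq[m]$, let
$$W_J=\{a,b\}\cup\{c_i,x_i,\bar a_i,\bar c_i\mid i\in J\}\cup\{c_i',\bar x_i,\bar c_i\mid i\notin J\}.$$
This is a model of the program. With body variables evaluated accordingly, it must therefore violate a loop nogood of the refutation, say for $u\in U$.

We claim that $a\in U$. Starting from $a$, all other atoms of $W_J$ can be derived in turn by rules with one head atom and a body true in $W_J$: first $b$ and the atoms $c_i,c_i'$, then $x_i,\bar x_i$, and then $\bar a_i,\bar c_i$. If $a\notin U$, the rule for the first atom of $U\cap W_J$ in this order enters $U$ and has no true reason. This proves the claim.

So every rule $a\vee\bar a_i\leftarrow \mathit{not}\ \bar x_i$ enters $U$. Its reason is either the falsity of its body, which holds in $W_J$ iff $i\notin J$, or $\bar a_i$, which holds iff $i\in J$. The loop nogood thus determines $J$. ∎

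### Proof of Theorem 2

The bounds on size and construction time are immediate from Definition 3. We prove the simulation first.

**Part 2.** Call the atoms $\mathit{ok}_a$, $\mathit{all}$, $\mathit{sat}_\sigma$, $v^0$ and $v^1$ *constant*.

*Initial part.* From the axioms (N1) for (1), (6) and (3), derive $\{\neg z\}$ for every constant atom $z$. Each of $t_\sigma$ and $x_\sigma$ is the head of exactly one rule. So (N1) and the loop nogoods for singletons yield binary nogoods expressing $t_{\mathbf F}\leftrightarrow\neg t_{\mathbf T}$ and $x_\sigma\leftrightarrow t_\sigma$. All this takes $O(M)$ steps. It now suffices to derive a subset of any given axiom of $P$ in $O(M)$ further steps.

*Reasons for the tests.* The *test* $(e,\sigma)$ consists of its rules (3)–(5). Its *own atoms* are $\mathit{sat}_\sigma$ and its atoms $v^0,v^1$. For $\theta\models\Phi_\sigma(e)$, put
$$U_\theta=\{\mathit{sat}_\sigma\}\cup\{v^{1-\theta(v)}\mid v\text{ a variable of }\Phi_\sigma(e)\}.$$
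We use two observations about a set $U'\subseteq A(P^*)$.

(O1) Suppose $U'$ contains no own atom of the test. Then only its rules $\mathit{sat}_\sigma\vee a\leftarrow \mathit{pos}^1_a$ can enter $U'$. They have the constant atom $\mathit{sat}_\sigma$ as a reason, which can be resolved away.

(O2) Suppose the own atoms in $U'$ are exactly $U_\theta$, and $S_\theta^+\cap U'=\emptyset$. Then reasons for the test can be chosen and resolved so that only literals of $S_\theta\setminus\neg U'$ remain. We check each rule:

- The rule $v^0\vee v^1\leftarrow$ has the constant atom $v^{\theta(v)}$ as a reason.
- The other rules of (3) do not enter $U'$, since $\mathit{sat}_\sigma\in U'$.
- A rule (4) does not enter $U'$. Indeed, $\theta$ satisfies a literal of $D$, and the corresponding body atom lies in $U_\theta$.
- The rule $\mathit{sat}_\sigma\leftarrow \mathit{neg}^1_a,a$ enters $U'$ only if $\neg a\in S_\theta$ and $a\notin U'$. Take the reason $\neg\beta$ and resolve with $\{\beta,\neg a\}$, which leaves $\neg a$.
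- The rule $\mathit{sat}_\sigma\vee a\leftarrow \mathit{pos}^1_a$ enters $U'$ only if $a\in S_\theta^+$. Then $a\notin U'$, so $a$ is a reason.

*Axioms (N1).* These follow from the axioms (N1) of the rewritten rules by the equivalences of the initial part.

*Axioms (N2).* Let $S_\theta\in\mathcal S_\sigma(e)$. Take the loop nogood for $\mathit{sat}_\sigma\in U'=U_\theta$, with reasons as in (O2). The only other rule that enters $U'$ is $\mathit{sat}_\sigma\leftarrow \mathit{all},t_\sigma$. Take its reason $\neg\beta$ and resolve with $\{\beta,\neg t_\sigma\}$. After removing $\mathit{sat}_\sigma$, we have a subset of $S_\theta\cup\{\neg t_\sigma\}$. For $\sigma=\mathbf T$ this is what we need. For $\sigma=\mathbf F$, one more step replaces $\neg t_{\mathbf F}$ by $t_{\mathbf T}$.

*Axioms (N3).* Let $N$ be such an axiom for $u\in U$. Let $E_0$ be the set of literals $e^\sigma$ used in its reasons of type (c). For each $e^\sigma\in E_0$, pick one of these reasons and write it as $S_\theta\setminus\neg U$, where $\theta=\theta(e,\sigma)$ satisfies $\Phi_{\bar\sigma}(e)$. Take a loop nogood for $u$ and
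$$U'=U\cup\{\mathit{ok}_u,\mathit{all}\}\cup\bigcup_{e^\sigma\in E_0}\big(\{x_\sigma\}\cup U_{\theta(e,\sigma)}\big).$$
The rules whose heads meet $U'$ are handled as follows:

- Of the rules (1), only $\mathit{ok}_u\leftarrow \mathit{not}\ u$ enters $U'$. Its reason $\neg\beta$ resolves to $u$, which is in $N$.
- No rule of (2) enters $U'$, since $x_\sigma\in U'$ implies $\mathit{sat}_{\bar\sigma}\in U'$.
- The tests are covered by (O1) and (O2). They leave only literals of the chosen reasons $S_\theta\setminus\neg U$, which are in $N$.
- No rule of (6) enters $U'$, since $\mathit{all}\in U'$.
- If a rewritten rule of $P$ enters $U'$, the original enters $U$. Its reason in $N$ is not of type (c), since otherwise the rewritten body would contain some $x_\sigma\in U'$. We keep that reason.

This yields a subset of $N$ from one loop nogood in $O(M)$ steps.

**Part 1.** For $Y\subseteq A(P)$, let $Y^*$ consist of $Y$, all constant atoms, and the atoms $t_\sigma,x_\sigma$ of those pairs $(e,\sigma)$ with $Y\models e^\sigma$.

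Let $W$ be an answer set of $P^*$ and $Y=W\cap A(P)$. By Proposition 1, $W$ violates no nogood derivable from $P^*$. By Part 2 it violates no axiom of $P$. Hence $Y$ is an answer set of $P$, and each $t_{\mathbf T}$ has the value of its external atom under $Y$. The nogoods of the initial part then give $W=Y^*$.

Conversely, let $Y$ be an answer set of $P$. Inspection of the rules shows that $Y^*$ is a model of $P^*$. Let $Z\subseteq Y^*$ be a model of the reduct of $P^*$ with respect to $Y^*$, and put $X=Z\cap A(P)$. By (2), $Z$ contains all atoms $t_\sigma$ of $Y^*$. We claim:

($\star$) If $\mathit{sat}_\sigma\notin Z$, then $X\models e^\sigma$.

By (3) there is a $\theta$ with $v^{\theta(v)}\in Z$ for all $v$. The rules (3)–(5) have positive bodies, so any of them whose body is true under $Z$ belongs to the reduct. Thus $\theta\models\Phi_\sigma(e)$ by (4), and $X$ satisfies $S_\theta$ by (5). This proves ($\star$).

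Suppose $e^\sigma$ is true under both $Y$ and $X$. Then $\mathit{sat}_{\bar\sigma}\in Z$ by ($\star$), and hence $x_\sigma\in Z$ by (2). So if the body of a rule in $fP^Y$ is true under $X$, its rewritten body is true under both $Y^*$ and $Z$, and a head atom lies in $X$. Therefore $X\models fP^Y$, which implies $X=Y$.

Now (1) puts all atoms $\mathit{ok}_a$ and $\mathit{all}$ into $Z$. If $Y\models e^\sigma$, then $\mathit{sat}_\sigma\in Z$ by (6), and $\mathit{sat}_{\bar\sigma},x_\sigma\in Z$ as just shown. Rules (3) add the remaining atoms. So $Z=Y^*$, and $Y^*$ is an answer set. ∎

### Proof of Theorem 3

We use three known results.

- **(R1)** A model $W$ of an HCF program is an answer set iff $W$ can be ordered so that each $a\in W$ has a rule $r$ with a body true in $W$, with $H(r)\cap W=\{a\}$, and with all atoms of $B^+(r)$ preceding $a$ (Ben-Eliyahu and Dechter 1994).
- **(R2)** Let $n$ be sufficiently large and $1\le k\le n/4$. For every subgroup of the symmetric group on $[n]$ of index less than $\binom nk$, there is a set $K$ with $|K|<k$ such that the subgroup contains all even permutations fixing $K$ pointwise (Dixon and Mortimer 1996, Theorem 5.2B).
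- **(R3)** For every $d$ there is a $\delta>0$ such that, for large $m$, every depth-$d$ Frege refutation of the clauses stating that variables $q_{uv}$ describe a bijection between $[m+1]$ and $[m]$ has size at least $2^{m^\delta}$ (Pitassi et al. 1993; Krajíček et al. 1995).

**The graph.** Let $n=2m+1$. The graph $G$ joins the first $m+1$ rows to the first $m$ columns, and the last $m$ rows to the last $m+1$ columns. It has no perfect matching.

For $u\in[m+1]$ and $v\in[m]$, put $p_{uv}=q_{uv}$ and $p_{m+1+v,\,m+u}=q_{uv}$. Put $p_{ij}=\bot$ if $c_{ij}\notin G$. The clauses of (R3) then state that the matrix $(p_{ij})$ has exactly one true entry in each row and each column.

Suppose $\|Q\|+L<2^{n^\varepsilon}$ with $\varepsilon<1$, and let $k=\lceil n^\varepsilon\rceil$. Call a formula *provable* if it has a Frege derivation from these clauses whose depth is bounded by an absolute constant and whose size is $(\|Q\|+L+n^k)^{O(1)}$. We show that $\bot$ is provable.

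**Supports.** Call the atoms and rules of $Q$ *objects*. Each orbit has at most $\|Q\|<2^k\le\binom nk$ elements. By (R2), every object $o$ has a set $K_o$ of fewer than $k$ points such that every even permutation fixing $K_o$ pointwise fixes $o$. We choose $K_{c_{ij}}=\{j\}$.

A partial injection $\mu$ on $[n]$ of size at most $n-2$ extends to an even permutation $\tau$. If its domain contains $K_o$, then $\tau o$ is the same for all such extensions, and we denote it by $\mu o$. Define
$$[\mu]=\bigwedge_{j\in\mathrm{dom}\,\mu}p_{\mu(j),j},\qquad [o\mapsto o']=\bigvee\{[\mu]\mid \mathrm{dom}\,\mu=K_o,\ \mu o=o'\}.$$
The following formulas are provable:

- **(M1)** $\bigvee_{o'}[o\mapsto o']$, for each $o$.
- **(M2)** $\bigvee_{o}[o\mapsto o']$, for each $o'$.
- **(M3)** $\neg[o_1\mapsto o_1']\vee\neg[o_2\mapsto o_2']$, whenever no permutation maps both $o_1$ to $o_1'$ and $o_2$ to $o_2'$.

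For (M1), distinguish the at most $n^k$ ways to choose a true entry in each column of $K_o$, and discard the non-injective ones.

For (M2), first choose a true entry in each row of $K_{o'}$. This gives a partial injection $\nu$ with range $K_{o'}$. All even extensions $\tau$ of $\nu$ have the same preimage $o=\tau^{-1}o'$. Now choose true entries in the columns of $K_o$, extending $\nu$ to $\mu$. Since $|\mu|\le 2k\le n-2$, we have $\mu o=o'$, so $[\mu]$ implies $[o\mapsto o']$. There are at most $n^{2k}$ cases.

For (M3), take a disjunct $[\mu_1]$ of the first formula and a disjunct $[\mu_2]$ of the second. If $\mu_1\cup\mu_2$ were a partial injection, an even extension would map both objects as stated. So it is not, and $[\mu_1]\wedge[\mu_2]$ contradicts a row or column clause.

**Translating the refutation.** Since $Q$ is a translation, it has an answer set $W$ with $W\cap I=\{c_{ii}\mid i\in[n]\}$. Identify $\beta_r$ with the object $r$, and call $r$ true in $W$ if its body is. Replace every variable $z$ of the refutation by
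$$z^\circ=\bigvee\{[z\mapsto z']\mid z'\text{ is true in }W\}.$$
By (M3) with $o_1=o_2$, the formula $[z\mapsto z']$ provably implies that $z^\circ$ has the value of $z'$ in $W$. We show, for each premise and axiom, that the negation of the conjunction of its translated literals is provable.

*Premises.* These are the nogoods $\{c_{ij}\}$ with $c_{ij}\notin G$. Here $c_{ij}^\circ$ is $p_{ij}$, which is $\bot$.

*Axioms (N1).* For an axiom of a rule $r$, use (M1) to distinguish the cases $[r\mapsto r']$. By (M1) and (M3), each atom in the head, positive body or negative body of $r$ is mapped into the same part of $r'$. By (M2) and (M3), each atom in a part of $r'$ is the image of an atom in the same part of $r$. So if all translated literals hold, $W$ violates an axiom (N1) of $r'$, which it does not.

*Loop nogoods.* Consider one for $u\in U$, and assume that its translated literals hold. Along the order of (R1), we derive for each $a'\in W$ the formulas
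$$\neg[a\mapsto a']\qquad\text{for all }a\in U.$$
Let $r'$ be the rule that (R1) provides for $a'$, and suppose $[a\mapsto a']$. Use (M2) to distinguish the cases $[r\mapsto r']$. By (M3) we may assume $a\in H(r)$. There are three possibilities:

- Some $b\in B^+(r)$ lies in $U$. By (M1) and (M3), $b$ is mapped to an atom of $B^+(r')$. That atom precedes $a'$, which contradicts a formula already derived.
- The rule $r$ enters $U$ with reason $\neg\beta_r$. But $[r\mapsto r']$ implies $\beta_r^\circ$, since the body of $r'$ is true in $W$.
- The rule $r$ enters $U$ with a reason $h\in H(r)\setminus U$. By $h^\circ$ and (M3), $h$ is mapped into $H(r')\cap W=\{a'\}$. As $h\ne a$, this contradicts (M3).

The derived formulas for $a=u$ together contradict $u^\circ$.

Each step above is a case distinction over a constant number of objects, and the induction has at most $\|Q\|$ stages. So these derivations have constant depth and the required size. Resolution steps become cuts on the formulas $z^\circ$.

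Hence $\bot$ has a derivation of size $2^{O(n^\varepsilon\log n)}$ and of a depth $d$ that does not depend on $\varepsilon$. For $\varepsilon$ smaller than the corresponding $\delta$ and large $n$, this contradicts (R3). ∎

### Proof of Theorem 4

Let $\varphi$ be a 3-CNF over the variables $1,\dots,n$, and let $V_D$ be the set of variables of a clause $D$. All additions are modulo 2.

**The source.** The set $I$ of input atoms consists of

- $z(i,b,j,\gamma)$, for $i,j\in[n]$ and $b,\gamma\in\{0,1\}$, and
- $w(D,\alpha)$, for each clause $D$ and each $\alpha\in\{0,1\}^{V_D}$.

Let $Y\subseteq I$. A pair $(i,b)$ is *full* in $Y$ if for every $j$ there is a $\gamma$ with $z(i,b,j,\gamma)\in Y$. We define three monotone properties of $Y$:

- *Link:* for every clause $D$ there is an $\alpha$ such that $w(D,\alpha)\in Y$ and $(i,\alpha_i)$ is full for all $i\in V_D$.
- *Both:* for some $i$, both $(i,0)$ and $(i,1)$ are full.
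- *Clash:* there are an index $i$, an atom $w(D,\alpha)\in Y$, and $\gamma,\gamma'\in\{0,1\}^{V_D}$ such that $\alpha+\gamma+\gamma'$ falsifies $D$, and $z(i,0,j,\gamma_j)$ and $z(i,1,j,\gamma'_j)$ lie in $Y$ for all $j\in V_D$.

Let $f=\mathit{Link}\wedge(\neg \mathit{Both}\vee \mathit{Clash})$. It has a circuit $C$ that can be built from $\varphi$ in polynomial time.

**If $\varphi$ is unsatisfiable, then $f$ is monotone.** Suppose $Y\subseteq Y'$, $f(Y)=1$ and $f(Y')=0$. Then $Y'$ satisfies *Link* and *Both* but not *Clash*. So $Y$ does not satisfy *Clash*, and therefore not *Both*.

Let $s_i$ be the unique $b$ for which $(i,b)$ is full in $Y$, or $0$ if there is none. By *Link*, $w(D,s|_{V_D})\in Y$ for every $D$. Choose $i$ with both pairs full in $Y'$, and let $\gamma,\gamma'\in\{0,1\}^n$ witness their fullness. The assignment $s+\gamma+\gamma'$ falsifies some clause. So $Y'$ satisfies *Clash*, a contradiction.

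**Test inputs.** For $s,r\in\{0,1\}^n$ and $y,y'\in\{0,1\}^{n\times n}$, let

$$\begin{aligned}
X(s,y)&=\{z(i,s_i,j,y_{ij})\mid i,j\in[n]\}\cup\{w(D,s|_{V_D})\mid D\in\varphi\},\\
G(r,y')&=\{z(i,b,j,y'_{ij}+br_j)\mid i,j\in[n],\ b\in\{0,1\}\}\cup\{w(D,\alpha)\mid \alpha+r|_{V_D}\text{ satisfies }D\}.
\end{aligned}$$

The set $X(s,y)$ satisfies *Link* but not *Both*, so $f$ is true on it. The set $G(r,y')$ satisfies *Both* but not *Clash*, so $f$ is false on it.

If $\varphi$ has a satisfying assignment $\eta$, put $r=s+\eta$ and $y'_{ij}=y_{ij}+s_ir_j$. This defines a bijection $(s,y)\mapsto(r,y')$ with
$$X(s,y)\subseteq G(r,y').\tag{7}$$

**The protocol.** Merlin claims that $\varphi$ is unsatisfiable.

1. Merlin sends an HCF program $Q$ of size at most $p(|C|)$.
2. Arthur chooses $s,y,r,y'$ uniformly and independently.
3. Merlin sends an answer set $W$ of $Q$ with $W\cap I=X(s,y)$, and a proof for $(Q,N_{G(r,y')})$ of length at most $p(|C|)$.

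Arthur can check the messages in polynomial time, using (R1) for the answer set.

If $\varphi$ is unsatisfiable, then $f$ is monotone. Merlin sends the translation of $P_f$ given by the hypothesis and always succeeds.

If $\varphi$ is satisfiable, fix any $Q$. Let $\rho$ be the probability that $X(s,y)$ is the restriction to $I$ of an answer set of $Q$. By (7), such an answer set satisfies $N_{G(r,y')}$ for the corresponding pair $(r,y')$. So for at least a fraction $\rho$ of the pairs $(r,y')$, no proof exists. By independence, Merlin succeeds with probability at most $\rho(1-\rho)\le 1/4$.

Unsatisfiability therefore has a public-coin protocol with a constant number of rounds, so $\mathrm{coNP}\subseteq\mathrm{AM}$ (Babai 1985). This inclusion collapses the polynomial hierarchy to its second level (Boppana et al. 1987). ∎
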